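# Forecasting Inflation without Microdata: An Irrelevance Theorem for the Symmetric Menu Cost Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do large shocks make microdata useful for forecasting inflation? We study the continuous-time menu cost model with fixed symmetric bands, Brownian idiosyncratic shocks and an unobserved common shock. Inflation is observed exactly, and the model is not linearized. There are three main results. First, with one type of firm and continuous common shocks, past inflation determines the whole distribution of price gaps up to an exponentially small error. The bound is uniform over initial distributions and shock paths, however large or volatile. Second, with finitely many types and a complete inflation history, microdata have exactly zero forecasting value, even directly after common jumps of any size. This requires that the distant past be free of jumps and mildly regular, or contain jumps big enough to reset every price. Third, two examples locate the limits of irrelevance. Microdata help after a large shock that hits firms unevenly, and in a linearized discrete-time economy with high trend inflation.

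## 1 Introduction

When does the cross section of prices contain news about future inflation? Chen, Gao, Hazell, Lei and Lian (2026) find that UK price quotes improve inflation forecasts after 2020 but not before. They interpret this through a benchmark: if aggregate data recover past shocks, then they also recover the distribution of firms' price gaps, and microdata are redundant. They associate the benchmark with small shocks and a first-order approximation. They suggest that in standard price-setting models, microdata gain predictive content when shocks are large.

The premise of the benchmark is left as an assumption, and it is far from automatic. In a menu cost model, the pass-through of a shock depends on how many firms are close to adjusting. A forecaster needs the distribution to infer the shock from inflation, and needs the shock to update the distribution. Errors could therefore feed on each other, and large shocks would seem to make this worse.

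This paper proves that they do not, in the standard continuous-time version of the Golosov and Lucas (2007) model. Firms reset their prices when the gap to a target reaches a fixed symmetric band. The target combines a Brownian idiosyncratic shock with a common shock that the forecaster does not see. The forecaster observes the path of aggregate inflation without error. We obtain three results.

First, inflation reveals the cross section at a speed that does not deteriorate with the size of shocks. Take one type of firm, with steady-state frequency of price change $N$. Consider two economies with arbitrary initial distributions and arbitrary continuous common shocks. If their inflation agrees for a length of time $T$, their distributions of price gaps end within $Ce^{-cNT}$ in total variation. The constants $c$ and $C$ are universal. In particular, no stationarity is needed.

Second, given the complete history of inflation, microdata are exactly irrelevant. This holds with finitely many types of firms, and after any locally finite sequence of common jumps, under a condition on the distant past. For a finite history, with one type and independent shock increments, the value of microdata is exponentially small in the length of the observed spell since the last jump in the price level.

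Third, we show how irrelevance can fail. A shock that raises some firms' targets and lowers others' can leave no trace in inflation and still change the optimal forecast. Microdata can also help with a single common shock, if time is discrete and trend inflation is high. The second example shows that our theorems do not follow from counting shocks and observables.

**Related literature.** Auclert, Rigato, Rognlie and Straub (2024) show that, to first order, menu cost models behave like mixtures of time-dependent models. Caplin and Spulber (1987) and Caplin and Leahy (1991) aggregate exactly, without idiosyncratic shocks and from a uniform initial distribution. Caballero and Engel (1991) study convergence to uniformity. Our reduction of prices modulo the band follows these last three papers. Alvarez and Lippi (2022) and Adams (2026) solve for the distribution after a known shock. Cavallo, Lippi and Miyahara (2024) and Gagliardone, Gertler, Lenzu and Tielens (2025) document that pass-through rises with the size of shocks. This work concerns the map from shocks to aggregates, whereas we study its inverse.

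Bertola and Caballero (1990) and Caballero and Engel (1999) compute such inverses numerically, to estimate models of infrequent adjustment. Invertibility is well understood in linear economies (Fernández-Villaverde, Rubio-Ramírez, Sargent and Watson, 2007). For nonlinear time series it is usually derived from a contraction condition (Straumann and Mikosch, 2006). We know of no earlier proof of invertibility for a menu cost model with idiosyncratic shocks and aggregate shocks of arbitrary size.

Several tools are borrowed. Quantile equations are a standard route to contraction for one-dimensional diffusions (Carrillo, Gualdani and Toscani, 2004). Caffarelli, Markowich and Pietschmann (2011) reduce a related resetting problem to the heat equation. We also use Gaussian isoperimetry, De Giorgi's level-set iteration, and an argument of Hilpert (1989) from the theory of hysteresis.

## 2 Model

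### 2.1 Price Setting

There is a continuum of firms of types $j=1,\dots,J$, with shares $\omega_j>0$. A firm of type $j$ has log price $p_t$ and target $m_t+\sigma_jW_t$. Here $m$ is the common shock, $\sigma_j>0$, and $W$ is a Brownian motion specific to the firm. The price gap is
$$x_t=p_t-m_t-\sigma_jW_t .$$
The price stays fixed while the gap lies in $(-b_j,b_j)$. Whenever the gap would leave this interval, the price is reset to the target.

Such a rule is optimal under a fixed cost and a quadratic loss when the target is a driftless Brownian motion (Dixit, 1991). For other shock processes we hold the rule fixed. With $J=1$ we drop the index and write $N=\sigma^2/b^2$, the frequency of price change when $m$ is constant.

An *economy* is a path $m$ together with gap distributions $\mu_t=(\mu_t^1,\dots,\mu_t^J)$ that evolve by this rule. The path $m$ is right-continuous with left limits, and has finitely many jumps in each bounded interval. It may combine several structural shocks. The price level is
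$$P_t=m_t+\sum_j\omega_j\int x\,\mu^j_t(dx). \tag{1}$$
*Inflation* on a time interval means all increments of $P$ on that interval. We write $\|\mu-\mu'\|$ for the total mass of $|\mu-\mu'|$.

### 2.2 Macro and Micro Information

For forecasting statements the economy is random, with a known law. Let $\mathcal A$ be the $\sigma$-field generated by the economy and any other aggregate variables, at all dates. *Macro information* $\mathcal A_t$ is any sub-$\sigma$-field of $\mathcal A$ that contains inflation up to $t$.

*Microdata* $\mathcal M_t$ consist of $(\mu_s)_{s\le t}$, all population statistics of price changes up to $t$, and the gaps and price changes up to $t$ of countably many sampled firms. Given $\mathcal A$, sampled firms are independent and follow the rule above. This is more than any actual dataset contains, since gaps are not usually observed.

## 3 An Irrelevance Theorem for Large Shocks

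### 3.1 Inflation Reveals the Cross Section

The first theorem is deterministic, so it applies to every law of continuous shocks.

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $J=1$. Consider two economies on $[0,T]$ with the same $(b,\sigma)$, arbitrary initial distributions, and arbitrary continuous common shocks. If they have the same inflation on $[0,T]$, then*
$$\|\mu_T-\mu'_T\|\le Ce^{-cNT}.$$

The proof must overcome three obstacles. First, the pricing rule is not monotone, because an adjusting firm leaps over others. We change variables so that the quantiles of a transformed distribution solve a diffusion equation, and the price level is their mean up to a constant. In the squared distance between two such quantile functions, the unknown shocks appear only multiplied by the difference in inflation, which is zero.

Second, large shocks can nearly empty parts of the band, which might slow the diffusion. We prove a lower bound on the transformed density that holds for every continuous shock path.

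Third, gaps are measured from the current common shock. When few firms are close to adjusting, that shock shows up only in the extreme tails. Our density bound carries an extra logarithmic factor, which is enough to control all quantiles at once.

### 3.2 The Forecasting Value of Microdata

To obtain exact irrelevance, we restrict only the distant past.

**Assumption 1.** The economy is defined for all $t\in\mathbb R$, and one of the following holds.

(a) Almost surely, $m$ has no jumps before some date, which may be random. If $J\ge2$, then also, for every $\eta>0$,
$$\lim_{\tau\downarrow0}\ \limsup_{t\to-\infty}\ \mathbb P\Big(\sup_{0\le u\le\tau}|m_t-m_{t-u}|>\eta\Big)=0. \tag{2}$$

(b) Almost surely, $m$ has jumps of absolute size at least $4\max_jb_j$ at arbitrarily early dates.

Part (a) covers a steady state, or a Brownian motion with any drift and volatility, followed from some date by arbitrary shocks and jumps. Part (b) covers Brownian motion with Gaussian jumps arriving at any positive Poisson rate.

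**Theorem 2.** *Under Assumption 1, for every $t$, the distributions $(\mu_s)_{s\le t}$ and the increments of $m$ up to $t$ are almost surely functions of inflation up to $t$. Moreover, $\mathcal M_t$ is independent of $\mathcal A$ given $\mathcal A_t$.*

Thus microdata do not change the predictive distribution of any aggregate, at any horizon. They cannot improve an optimal forecast under any loss function.

The next result dispenses with the distant past.

**Corollary 1.** *Let $J=1$ and let the economy start at date $0$. Suppose $m$ has independent, integrable increments that are independent of $\mu_0$. Let $S_T$ be the time since the last jump of $P$ in $(0,T]$, with $S_T=T$ if there is none. Given inflation on $[0,T]$, adding microdata lowers the conditional mean squared error of the optimal forecast of $P_{T+k}-P_T$ by at most*
$$Cb^2e^{-cNS_T}$$
*for every $k>0$, where $c,C>0$ are universal.*

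## 4 When Microdata Help

### 4.1 Uneven Shocks

Let $J=1$ and $b=\sigma=1$. The economy starts in steady state, with gap density $1-|x|$. With probability one half, a dispersion shock of size $a\in(0,1)$ occurs at date $0$. It raises the targets of a random half of firms by $a$ and lowers the rest by $a$. The path $m$ is known, and equals zero up to a date $T\ge1$. The *value of microdata* is the fall in mean squared error for the optimal date-$T$ forecast of $P_{T+k}-P_T$, relative to using inflation alone.

**Proposition 1.** *For every continuation of $m$ and every $k$, the value of microdata is at most $a^4$. For some continuous continuation and some $k$, it is at least $ca^8e^{-4\pi^2T}$, with $c>0$ universal.*

This value is invisible to a first-order approximation, but can be positive and lasting after a large shock. The lower bound also shows that the exponential decay in Theorem 1 and Corollary 1 cannot be improved, apart from the constants.

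### 4.2 High Trend Inflation in Discrete Time

Now let time be discrete. Each period, every target rises by $1+u_t$. With probability $\rho$, independently across firms and dates, it rises by a further amount that is uniform on $[1,2]$. A firm resets its price when the target exceeds it by at least $5/2$.

**Proposition 2.** *Linearize this economy around its steady state at $u=0$, and let $u_t$ be i.i.d. centered Gaussian with positive variance. For all sufficiently small $\rho>0$, the one-step mean squared error from the full history of inflation is at least $1+\sqrt\rho$ times the error obtained when the history of the frequency of price change is added.*

Here firms adjust in nearly regular cohorts, and shocks echo through the sizes of these cohorts. Inflation alone cannot separate the echoes from new shocks.

## 5 Implications for Models of Inflation

Nonlinear pass-through and valuable microdata are distinct properties. In the model of Section 2, the frequency of price change surges after a large shock, and the distribution matters for what happens next. Under Assumption 1, past inflation has nevertheless already revealed all of it.

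The model also has an exact nonlinear Phillips curve that involves only past inflation. If $m$ is nominal demand, then $m-P$ is real demand. By (1) and Theorem 1, with one type and no jumps in the last $T$ units of time, inflation over that window determines $m-P$ to within $Cbe^{-cNT}$. This relation does not depend on the law of the shocks.

Finally, the results sharpen the interpretation of Chen et al. (2026). Within this model, the size of common shocks cannot explain a population gain from microdata. The other explanations they raise remain available: granular shocks, and the difficulty of learning the forecasting rule from a short sample.

This suggests a test. If each sector has its own common shock satisfying Assumption 1, Theorem 2 applies sector by sector. Microdata then add nothing to the histories of sectoral price indices. The macro panel of Chen et al. omits all CPI sub-indices except rents, so one could ask how much of their gain survives once these are included.

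## 6 Conclusion

In the symmetric continuous-time menu cost model, and under Assumption 1, the history of inflation is a sufficient statistic for the cross section, whatever the size of common shocks. The theorems concern population forecasts and exactly observed inflation, and we have not computed the constants. They do not cover asymmetric or time-varying bands, or random menu costs. Exact irrelevance also remains open when small jumps recur throughout the past, a case for which we have only the bound in Corollary 1.

---

## Appendix A: Proofs

### A.1 Setup

In Sections A.1–A.3, $J=1$ and $m$ is continuous on $[0,T]$. We measure prices in units of $b$ and time in units of $1/N$, so that $b=\sigma=1$. The letters $c,C$ denote positive universal constants that may change between lines. A prime always refers to the second economy. When two economies have the same inflation, we add a constant to $m'$ so that $P=P'$. Section A.6 states the cited results that we use.

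Put $y_t=x_t+m_t=p_t-W_t$, so that $P_t=\mathbb Ey_t$. Every price change equals $\pm1$. Hence the *phase* $y_t \bmod 1$ is a Brownian motion on the circle, whatever $m$ is. Its density $h(t,y)$ is $1$-periodic in $y$ and solves $h_t=\frac12h_{yy}$ for $t>0$.

Define $\xi(t,y)$ by $\xi_y=h$, with $\xi-y$ periodic and of mean zero. Then $\xi_t=\frac12h_y$. The $k$th Fourier coefficient of $h$ is at most $e^{-2\pi^2k^2t}$ in modulus, so
$$|h-1|+|h_y|+|\xi-y|\le\varepsilon_t:=e^{-3t}\qquad(t\ge1). \tag{A.1}$$

The *tube* is the region $m_t-1<y<m_t$. For $y$ in the tube, let $F(t,y)$ and $\tilde F(t,y)$ be the density of $y_t$ at $y$ and at $y+1$. They describe negative and positive gaps respectively, and $F+\tilde F=h$. Extend $F$ by $0$ for $y\le m_t-1$ and by $h$ for $y\ge m_t$. Finally, set
$$G=F/h,\qquad w(q)=q\log(e/q).$$
The function $w$ is increasing on $[0,1]$.

### A.2 Preliminary Results

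#### A.2.1 Representation and smoothing

Fix $0<s<t$. We classify a continuous path $(X_u)_{0\le u\le t-s}$ by the behavior of $X_u-m_{t-u}$. The path is in $U$ if this difference enters $[0,\infty)$ before $(-\infty,-1]$. It is in $L$ if the reverse happens, and in $S$ if the difference stays in $(-1,0)$. Raising a path pointwise maps $U$ into $U$, and $S$ into $S\cup U$. Define
$$\Gamma_{s,t}(X)=h(s,X_{t-s})\mathbf 1_U(X)+F(s,X_{t-s})\mathbf 1_S(X).$$

The first lemma represents the density by looking backward in time.

**Lemma 1.** *For a standard Brownian motion $B$ and all $y\in\mathbb R$,*
$$F(t,y)=\mathbb E\,\Gamma_{s,t}(y+B). \tag{A.2}$$
*Inside the tube, $F$ and $\tilde F$ are positive smooth solutions of the heat equation. Also,*
$$P_t=\xi(t,m_t)+\tfrac12-\int_{m_t-1}^{m_t}F(t,y)\,dy. \tag{A.3}$$
*On open time intervals where $m$ is smooth, $F$ and $\tilde F$ are smooth up to the edges of the tube. There $F=0<F_y$ at the lower edge, and $\tilde F=0>\tilde F_y$ at the upper edge.*

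*Proof.* Outside the tube, (A.2) is the heat equation for $h$ or is trivial. Inside, take $B_u=W_t-W_{t-u}$, which is independent of the firm's state at $s$. If the phase at $t$ is $y$, then the phase at $t-u$ is $X_u=y+B_u$ modulo one. For fixed $B$, the map from the phase at $s$ to $y$ is a rotation. So $(y,B)$ has density $h(s,X_{t-s})$ with respect to the product of Lebesgue and Wiener measure.

While $X_u-m_{t-u}$ remains in $(-1,0)$, the gap is nonzero and no price change occurs. The gap therefore equals either $X_u-m_{t-u}$ throughout, or $X_u-m_{t-u}+1$ throughout. At the first exit the gap is zero. By right-continuity of the gap, $x_t<0$ on $U$ and $x_t>0$ on $L$. On $S$, the sign of $x_t$ is that of $x_s$, which is negative with conditional probability $G(s,X_{t-s})$. This proves (A.2).

Since $h(t-u,X_u)$ is a martingale, (A.2) is the usual representation of the solution of the heat equation in the tube with lateral data $0$ and $h$. Both $U$ and $L$ have positive probability, which gives positivity. The remaining regularity claims are standard parabolic regularity and Hopf's lemma.

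Finally, $P_t=\int_{m_t-1}^{m_t}(yh+\tilde F)\,dy$. Integration by parts gives $\int_{m_t-1}^{m_t}yh\,dy=\xi(t,m_t)-\frac12$, and (A.3) follows. ∎

The next lemma lets us compute with smooth shocks. Choose $m^n$ equal to $m$ on $[0,1]$, smooth on $[1,T]$, and converging uniformly to $m$. Keep the initial distribution fixed. This leaves $h$ and $\xi$ unchanged.

**Lemma 2.** *Uniformly on $[1,T]$, we have $F^n(t,\cdot)-F(t,\cdot)\to0$ in $L^1(\mathbb R)$ and $P^n\to P$. The total variations of $P^n$ on $[1,T]$ are bounded. Consequently, if $P=P'$, then $e^n=P^n-P'^n$ satisfies*
$$\sup_{1\le s\le t\le T}\Big|\int_s^tf^n\,de^n\Big|\to0 \tag{A.4}$$
*for every uniformly convergent sequence of continuous functions $f^n$.*

*Proof.* Use (A.2) with $s=1$. For fixed $B$, the sets $\{y:y+B\in U\}$ and $\{y:y+B\in L\}$ are half-lines. Their endpoints move by at most $\|m^n-m\|_\infty$ when $m$ is replaced by $m^n$. This gives the $L^1$ convergence, and (A.3) gives $P^n\to P$.

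The total variation of $P^n$ is at most the expected number of price changes. Choose $\tau$ so that every $m^n$ oscillates by at most $\frac12$ on intervals of length $\tau$. Between consecutive price changes within such an interval, $W$ moves by at least $\frac12$. By optional stopping, the interval contains at most $1+4\tau$ changes in expectation.

For (A.4), bounded variation allows us to replace $f^n$ by a fixed $C^1$ function close to its limit. Then integrate by parts and use $e^n\to0$. ∎

#### A.2.2 A density bound that is uniform over shocks

The following lemma is the source of uniformity in Theorem 1.

**Lemma 3.** *There are universal $\kappa>0$ and $t_0>1$ such that, for $t\ge t_0$ and $y$ in the tube,*
$$F_y\ge\kappa w(F)\ \text{ if }F\le\tfrac23,\qquad -\tilde F_y\ge\kappa w(\tilde F)\ \text{ if }\tilde F\le\tfrac23,$$
*and*
$$G_y\ge\kappa\,h\,w\big(G\wedge(1-G)\big).$$

*Proof.* Fix $(t,y)$ with $F(t,y)\le\frac23$. Put
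$$K=\log\frac{8}{9F(t,y)}\ge\log\frac43,\qquad\tau=\frac2K<7,\qquad s=t-\tau .$$
Let $R$ be a large universal constant, and suppose $t\ge R+8$. By (A.1), $\frac89\le h\le\frac43$ at all dates used below. Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $I=\phi\circ\Phi^{-1}$.

*Step 1: approximate monotonicity at date $s$.* We claim that for $f=F(s,\cdot)$ and for $f=h(s,\cdot)$,
$$\Phi^{-1}\big(f(z+\eta)/2\big)\ge\Phi^{-1}\big(f(z)/2\big)-\eta/\sqrt R\qquad(z\in\mathbb R,\ \eta\ge0). \tag{A.5}$$
Adding $\eta(1-u/R)$ to a path on $[0,R]$ raises it and preserves its endpoint. Since $F\le h$, this cannot lower $\Gamma_{s-R,s}$. Hence
$$F(s,z)\le\mathbb E\,\Gamma_{s-R,s}\big(z+\eta+B_u-\eta u/R\big).$$
Fact 1, applied to $\Gamma_{s-R,s}/2$, gives (A.5) for $F$. The same argument applies to $h(s,z)=\mathbb Eh(s-R,z+B_R)$.

*Step 2: isoperimetry.* Let $V=\Phi^{-1}(\Gamma_{s,t}/2)$, which equals $-\infty$ on $L$. If two paths satisfy $X\le\hat X\le X+2\eta$, then
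$$V(\hat X)\ge V(X)-2\eta/\sqrt R .$$
For $X\in U$ this is (A.5) for $h$. For $X\in S$ it is (A.5) for $F$, together with $F\le h$. For $X\in L$ it is trivial.

Put $a_z=\mathbb P(V(y+B)>z)$. If $B$ is within uniform distance $\eta$ of a path $B^\circ$, then $y+\eta+B$ lies between $y+B^\circ$ and $y+B^\circ+2\eta$. Fact 2 therefore gives
$$\Phi\big(\Phi^{-1}(a_z)+\eta/\sqrt\tau\big)\le\mathbb P\big(V(y+\eta+B)>z-2\eta/\sqrt R\big).$$
Replace $z$ by an independent standard normal $\zeta$ and average. For $d\ge0$, the map $q\mapsto\Phi(\Phi^{-1}(q)+d)$ is concave. Jensen's inequality and (A.2) then yield
$$\mathbb E\,\Phi\big(\Phi^{-1}(a_\zeta)+\eta/\sqrt\tau\big)\le\Phi\big(\Phi^{-1}(F(t,y+\eta)/2)+2\eta/\sqrt R\big).$$
At $\eta=0$ both sides equal $\mathbb Ea_\zeta=F(t,y)/2$. Subtract this value, divide by $\eta$, and apply Fatou's lemma:
$$\tfrac12F_y\ge\tau^{-1/2}\,\mathbb EI(a_\zeta)-2R^{-1/2}I(F/2). \tag{A.6}$$

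*Step 3: every $a_z$ is small.* Adding $u/\tau$ to a path in $U\cup S$ produces a path in $U$, because the tube has width one. Also $\mathbb P(y+B\in U)\le\frac98F=e^{-K}$. By Fact 1,
$$a_z\le\mathbb P(y+B\in U\cup S)\le e^{-K/2}e^{1/(2\tau)}=e^{-K/4}.$$
On $0<a\le(3/4)^{1/4}$, the function $I(a)$ lies between two constant multiples of $a\sqrt{\log(1/a)}$. So (A.6) gives
$$F_y\ge cKF-CR^{-1/2}\sqrt K\,F.$$
Since $K\ge\log\frac43$, a large universal $R$ gives the first inequality of the lemma.

The second follows by reversing the signs of all prices and shocks. If $G\le\frac12$, then $F\le\frac23$ and
$$hG_y=F_y-Gh_y\ge cw(G)-\varepsilon_tG .$$
Since $w(G)\ge G$, this gives the third inequality after enlarging $t_0$ and reducing $\kappa$. The case $G\ge\frac12$ is symmetric. ∎

#### A.2.3 Weighted inequalities and the energy estimate

The next lemma converts the density bound into rates of decay.

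**Lemma 4.** *(i) Every Lipschitz $f$ on $[0,1]$ satisfies*
$$\operatorname{Var}(f):=\int f^2-\Big(\int f\Big)^2\le16\int w\big(q\wedge(1-q)\big)^2f_q^2\,dq .$$
*(ii) Let $u\ge0$ be Lipschitz on $[-\frac13,\frac13]$ and vanish at both ends. If $|\{u>0\}|\le v\le1$, then*
$$\log^2(e/v)\int u^2\le16\int w(|q|)^2u_q^2\,dq .$$

*Proof.* For (ii), a superlevel set of $u^2$ with measure $\alpha\in(0,v]$ has a boundary point with $|q|\ge\alpha/2$. At that point $w(|q|)\ge\frac\alpha2\log(e/v)$. The coarea formula gives
$$\int w(|q|)\,|(u^2)_q|\ge\tfrac12\log(e/v)\int u^2,$$
and Cauchy–Schwarz completes the proof.

For (i), let $u$ be the positive or negative part of $f$ minus a median. A superlevel set of $u^2$ with measure $\alpha\in(0,\frac12]$ has a boundary point with $q\wedge(1-q)\ge\alpha/2$. Otherwise it would either contain or avoid a neighborhood of $[\alpha/2,1-\alpha/2]$, and both are incompatible with its measure. Repeat the argument with $v=1$ and add the two parts. ∎

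Suppose now that $m$ is smooth on $[1,T]$ and $t\ge t_0$. By Lemmas 1 and 3, $G(t,\cdot)$ maps the closed tube onto $[0,1]$, with a smooth increasing inverse $Y(t,\cdot)$. Define
$$Q(t,q)=\xi\big(t,Y(t,q)\big).$$
Then $Q_q=h/G_y$, so
$$1/Q_q\ge\kappa w\big(q\wedge(1-q)\big). \tag{A.7}$$
Both $F$ and $h$ solve the heat equation, so $G_t=\frac12G_{yy}+(h_y/h)G_y$. Using $Y_t=-G_t/G_y$, we find
$$Q_t=\tfrac12h_y+hY_t=-\frac{(hG_y)_y}{2G_y}=-\tfrac12\,\partial_q\big(h^2/Q_q\big), \tag{A.8}$$
where $h$ is evaluated at $Y$. Integrating (A.3) by parts gives $P=\frac12+\int_0^1Q\,dq$. Hence
$$2\dot P=(hG_y)(t,m_t-1)-(hG_y)(t,m_t). \tag{A.9}$$

**Lemma 5.** *For two such economies, put $\Delta=Q-Q'$ and $\hat\delta=\xi(t,m_t)-\xi'(t,m'_t)$. Then, for $t\ge t_0$,*
$$\frac d{dt}\int_0^1\Delta^2\,dq\le2\hat\delta\,(\dot P-\dot P')-c\operatorname{Var}(\Delta)+C\varepsilon_t^2 .$$
*The last term can be omitted if $h\equiv h'\equiv1$.*

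*Proof.* By (A.8), $\Delta_t=\frac12g_q$ with $g=h'^2/Q'_q-h^2/Q_q$. By (A.9), $g(1)-g(0)=2(\dot P-\dot P')$. Since $\xi(t,y+1)=\xi(t,y)+1$, we have $\Delta(t,0)=\Delta(t,1)=\hat\delta$. Integration by parts gives
$$\frac d{dt}\int\Delta^2=2\hat\delta\,(\dot P-\dot P')-\int\Delta_q\,g .$$
Put $r=Q_q/Q'_q$ and $\Lambda=|r-1|/\sqrt r$. Then
$$\Delta_q\,g=h'^2\Lambda^2+(h'^2-h^2)\frac{r-1}r=h^2\Lambda^2+(h'^2-h^2)(r-1).$$
Use the first expression when $r\ge1$ and the second when $r<1$. In both cases,
$$\Delta_q\,g\ge\tfrac34\Lambda^2-|h'^2-h^2|\,\Lambda\ge\tfrac12\Lambda^2-(h'^2-h^2)^2 .$$
Finally, $\Lambda^2=\Delta_q^2/(Q_qQ'_q)$. Apply (A.1), (A.7) and Lemma 4(i). ∎

### A.3 Proof of Theorem 1

We may assume $T\ge\max(2t_0,4)$, since otherwise the bound is trivial. Note that $P=P'$ implies $|m-m'|\le2$.

Smooth both economies as in Lemma 2. In Steps 1–3 all objects refer to the smoothed economies, and we suppress $n$. The symbol $o(1)$ denotes terms that vanish as $n\to\infty$, uniformly in $t$.

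*Step 1: convergence in mean square.* Let $H(t)=\int_0^1\Delta^2$. Since $\int\Delta=e^n=o(1)$, we have $\operatorname{Var}(\Delta)=H+o(1)$. Also $H(t_0)\le C$. Lemma 5, Gronwall's inequality and (A.4) give
$$H(t)\le Ce^{-ct}+o(1)\qquad(t_0\le t\le T). \tag{A.10}$$
By (A.7), $Q$ and $Q'$ have a universal Lipschitz constant on $[\frac15,\frac45]$. Hence $|\Delta|\le CH^{1/3}$ on that interval.

*Step 2: an equation for the tails.* For $0\le q\le\frac13$, let $Z(t,q)$ be the point of the closed tube where $F=q$. For $-\frac13\le q\le0$, let $Z(t,q)+1$ be the point where $\tilde F=-q$. These points are unique by Lemma 3. Both definitions give $Z(t,0)=m_t-1$, so $Z$ is continuous and increasing in $q$.

On each side of $q=0$, the heat equation and Lemma 3 give
$$Z_t=-\tfrac12\,\partial_q(1/Z_q),\qquad1/Z_q\ge\kappa w(|q|).$$
By (A.9), $1/Z_q$ jumps by $2\dot P$ at $q=0$.

Put $D=Z-Z'$, so that $|D|\le C$. By (A.1) and the Lipschitz bound on $Q$,
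$$Z(t,\tfrac13)=Q(t,\tfrac13)+O(\varepsilon_t),\qquad Z(t,-\tfrac13)=Q(t,\tfrac23)-1+O(\varepsilon_t).$$
Step 1 thus provides $\theta=Ce^{-cT}$ such that $|D(t,\pm\frac13)|\le\theta$ for $t\in[T/2,T]$ and large $n$.

For $\ell\ge\theta$, let $u=(D-\ell)^+$ and $H_\ell(t)=\int_{-1/3}^{1/3}u^2\,dq$. The function $u$ vanishes at $q=\pm\frac13$. Integrating by parts on both sides of zero,
$$\dot H_\ell=2(m_t-m'_t-\ell)^+\,\dot e^n-\int\frac{u_q^2}{Z_qZ'_q}\,dq .$$
Fix $\ell\ge\theta$, $v\le1$ and $s\ge T/2$. Suppose $|\{q:D>\ell\}|\le v$ throughout $[s,T]$. Lemma 4(ii) and (A.4) then give, with $c_0=\kappa^2/16$,
$$H_\ell(t)\le H_\ell(s)\exp\{-c_0\log^2(e/v)\,(t-s)\}+o(1)\qquad(s\le t\le T). \tag{A.11}$$

*Step 3: iteration over levels.* Let $K=\max(4,8/c_0)$. Apply (A.11) with $v=1$ and $s=T/2$. This provides $\lambda=Ce^{-cT}$ such that $H_\theta\le\lambda^2e^{-K}+o(1)$ on $[T-1,T]$. Define
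$$\ell_k=\theta+2\lambda(1-2^{-k}),\qquad s_k=T-2^{-k}.$$
We claim that for each fixed $k\ge0$,
$$H_{\ell_k}\le\lambda^2e^{-2^kK}+o(1)\quad\text{on }[s_k,T]. \tag{A.12}$$
The case $k=0$ has just been shown. Suppose the claim holds for $k$. Since $\ell_{k+1}-\ell_k=\lambda2^{-k}$, Chebyshev's inequality gives, for large $n$,
$$|\{D>\ell_{k+1}\}|\le4^ke^{-2^kK}+o(1)\le e^{-2^{k-1}K}\quad\text{on }[s_k,T].$$
Apply (A.11) from $s_k$, using $H_{\ell_{k+1}}\le H_{\ell_k}$. For $t\ge s_{k+1}$, the exponential factor is at most
$$\exp\{-c_04^{k-1}K^22^{-k-1}\}\le e^{-2^kK}.$$
This proves (A.12) for $k+1$.

Let $n\to\infty$ and then $k\to\infty$. With $\ell_\infty=\theta+2\lambda$, we obtain
$$\lim_{n\to\infty}\int\big((D^n(T,q)-\ell_\infty)^+\big)^2\,dq=0. \tag{A.13}$$

*Step 4: the common shock.* Fix $\eta\in(0,1)$. In the original second economy, $F'(T,\cdot)$ is positive on $(m'_T-1,m'_T-1+\eta)$. By $L^1$ convergence, there is $q_0\in(0,\frac13)$ such that $F'^n(T,\cdot)$ exceeds $q_0$ somewhere in this interval for all large $n$.

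Thus, for $0\le q\le q_0$, we have $Z'^n(T,q)\le m'_T-1+\eta$, while $Z^n(T,q)\ge m^n_T-1$. By (A.13), $m_T-m'_T-\eta\le\ell_\infty$. Letting $\eta\downarrow0$ and exchanging the economies,
$$|m_T-m'_T|\le Ce^{-cT}. \tag{A.14}$$

*Step 5: the distribution.* For $-1<x<0$, the gap density equals $F(T,m_T+x)$ at $x$ and $\tilde F(T,m_T+x)$ at $x+1$. The $L^1$ distance between two distribution functions equals that between their quantile functions. So, in the smoothed economies,
$$\begin{aligned}\|\mu_T-\mu'_T\|&\le2\int_{-1}^0\big|G(T,m_T+x)-G'(T,m'_T+x)\big|\,dx+C\varepsilon_T\\&=2\int_0^1\big|Y-Y'-(m_T-m'_T)\big|\,dq+C\varepsilon_T\\&\le2H(T)^{1/2}+2|m_T-m'_T|+C\varepsilon_T .\end{aligned}$$
Let $n\to\infty$ and use Lemma 2, (A.10) and (A.14). ∎

### A.4 Proofs of Theorem 2 and Corollary 1

We return to the original units and allow $J$ types. The next lemma shows that two economies with the same inflation cannot separate once they have met.

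**Lemma 6.** *(i) After the initial date, the jump of $P$ at a date $r$ is a strictly increasing function of the jump of $m$, given the economy before $r$. It is zero when $m$ does not jump.*

*(ii) If $\mu_s=\mu'_s$ and $P=P'$ on $[s,t]$, then $m=m'$ and $\mu=\mu'$ on $[s,t]$.*

*Proof.* (i) By Lemma 1, the gap just before $r$ has a density that is positive almost everywhere on $(-b_j,b_j)$. A jump $u$ in $m$ changes the price of a firm with gap $x$ by
$$(u-x)\mathbf 1\{|u-x|\ge b_j\}.$$
This is nondecreasing in $u$ and vanishes at $u=0$. Let $u_1<u_2$. If $u_2>0$, the increase is strict for $x$ near $-b_j$. Otherwise $u_1<0$, and it is strict for $x$ near $b_j$.

(ii) By (1), $m_s=m'_s$. First suppose both paths are continuous on $[s,t]$. Pair firms across the economies so that they have the same type, the same price at $s$ and the same $W$. Then $d=p-p'$ is always a multiple of $b_j$. With $\delta=m-m'$, we have $d=\delta+x-x'$.

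When $d$ jumps at a date $r$, one of the two gaps is zero, so $|d_r-\delta_r|<b_j$. Hence an upward jump with $\delta_r\le0$ ends at $d_r\le0$, and a downward jump with $\delta_r\ge0$ ends at $d_r\ge0$. Together with the triangle inequality, this shows that every jump satisfies
$$|d_r|-|d_{r-}|\le\operatorname{sign}(\delta_r)\,(d_r-d_{r-}).$$
The expected number of jumps is finite, as in Lemma 2. Summing and averaging over firms,
$$\sum_j\omega_j\,\mathbb E|d_r|\le\int_s^r\operatorname{sign}(\delta)\,d(P-P')=0 .$$
So paired firms always charge the same price. In any time interval, a firm changes its price with positive probability. Its partner then changes price too, both gaps are zero, and $\delta=0$ at that date. By continuity $\delta\equiv0$, and so $\mu=\mu'$.

In general, apply this argument up to the next jump of either path. By (i), the two jumps are equal. Repeat finitely many times. ∎

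**Proof of Theorem 2.** Fix $t$. Draw two copies of the economy independently from its conditional law given inflation up to $t$. We show that almost surely they coincide up to $t$, after normalizing $P=P'$. By Lemma 6(ii), it suffices to show that $\mu_s=\mu'_s$ at arbitrarily early dates $s$.

*Case 1: Assumption 1(b).* Let $\bar b=\max_jb_j$. A jump of $m$ of absolute size at least $4\bar b$ resets every price and moves $P$ by at least $3\bar b$. A jump of $m'$ smaller than $2\bar b$ would move $P'$ by less than $3\bar b$. So $m'$ jumps by at least $2\bar b$, which also resets every price. All gaps are then zero in both economies.

*Case 2: Assumption 1(a) with $J=1$.* Take $s\le t$ earlier than all jumps of both copies. Apply Theorem 1 on $[s-T,s]$ and let $T\to\infty$.

*Case 3: Assumption 1(a) with $J\ge2$.* Let $T_*\le t$ be a random date before which both copies are continuous. Before $T_*$, the phases have diffused for an infinite time. By (A.1), $h\equiv1$ and $\xi=y$ for each type, in that type's units. By Lemma 3, $G_j$ is then a distribution function.

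Let $Q_j(s,\cdot)$ be its quantile function in the original units, with values in $[m_s-b_j,m_s]$. Put
$$\Delta_j=Q_j-Q'_j,\qquad v_j(s)=\operatorname{Var}\Delta_j(s,\cdot),\qquad H(s)=\sum_j\omega_j\int_0^1\Delta_j^2\,dq\le9\bar b^2 .$$
By (A.3), $\sum_j\omega_j\int\Delta_j=P-P'=0$.

Smooth $m$ and $m'$ on a bounded interval before $T_*$, using the same approximations for all types. Apply Lemma 5 to each type and add with weights $\omega_j$. The shock terms sum to $2(m^n-m'^n)\dot e^n$, where $e^n$ is the difference of the aggregate price levels. Their integral vanishes in the limit, by the proof of (A.4). The quantile functions are bounded and converge in $L^1$, uniformly in time, by Lemma 2. Therefore
$$H(s_2)+c_1\int_{s_1}^{s_2}\sum_jv_j(s)\,ds\le H(s_1)\qquad(s_1<s_2<T_*),$$
where $c_1>0$ depends on the types.

It follows that $H$ is nonincreasing and $\sum_jv_j$ is integrable on $(-\infty,T_*)$. Let $r_k$ be an independent date, uniform on $[-k-1,-k]$. Then $v_j(r_k)\to0$ in probability.

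Fix $\eta<\min_jb_j$ and $\tau>0$. Suppose both common shocks stay within $\eta/4$ of their date-$s$ values on $[s-\tau,s]$. In (A.2), start the path at distance $\eta$ above the lower edge. It belongs to $U$ if $\sigma_jB$ reaches $b_j$ by time $\tau$ while staying above $-\eta/2$. This event has probability at least some $q_0=q_0(\eta,\tau)>0$, for every type.

Hence, for $q<q_0$, the quantiles of both economies lie within $\eta$ of their lower edges. So $|\Delta_j-\delta|\le\eta$ on $(0,q_0)$, where $\delta=m_s-m'_s$. This implies
$$\Big|\int\Delta_j-\delta\Big|\le\eta+\sqrt{v_j/q_0}.$$
Since the $\Delta_j$ have overall mean zero,
$$H(s)\le\sum_j\omega_j\int(\Delta_j-\delta)^2\le\sum_j\omega_j\Big[v_j+\big(\eta+\sqrt{v_j/q_0}\big)^2\Big].$$
By (2), a small $\tau$ makes the supposition hold at $s=r_k$ with probability arbitrarily close to one, for large $k$. Since $\eta$ is arbitrary, $H(r_k)\to0$ in probability. Monotonicity gives $H\equiv0$ before $T_*$, almost surely.

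Thus $G_j=G'_j$. These functions are positive exactly above $m_s-b_j$ and $m'_s-b_j$ respectively. So $m_s=m'_s$ and $\mu_s=\mu'_s$ for $s<T_*$.

*Conclusion.* Two conditionally independent copies of $(\mu_s)_{s\le t}$ coincide, so its conditional law given inflation is a point mass. Equation (1) then recovers the increments of $m$. The conditional law of the microdata given $\mathcal A$ depends only on these objects, and is therefore $\mathcal A_t$-measurable. This is the asserted conditional independence. ∎

**Proof of Corollary 1.** By independent increments, the forecast given the whole past is
$$f=\mathbb E(m_{T+k}-m_T)+\int\big(\mathbb E[x_{T+k}\mid x_T=x]-x\big)\,\mu_T(dx).$$
The integrand is a deterministic function bounded by $2b$. The fall in conditional mean squared error is the variance of $f$ given inflation. This equals half the conditional mean of $(f-f')^2$, for two conditionally independent copies. By Lemma 6(i), both copies have continuous shocks on $[T-S_T,T]$. Theorem 1 gives $|f-f'|\le2bCe^{-cNS_T}$. ∎

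### A.5 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** By symmetry, $P=0$ up to $T$ whether or not the shock occurs. Microdata reveal the shock, because a fraction $a^2/2$ of firms adjusts at date $0$. The value of microdata is therefore one quarter of the squared difference between the two possible values of $P_{T+k}$.

Let $g(x)=(1-|x|)^+$. Its second derivative has total mass $4$, so
$$\big\|\tfrac12g(\cdot+a)+\tfrac12g(\cdot-a)-g\big\|_{L^1}\le2a^2 .$$
The resets at date $0$ and all later dynamics are the same Markov operators in both cases. They cannot increase this distance. Since $|x|<1$, the price levels differ by at most $2a^2$, which proves the upper bound.

For the lower bound, note that $g$ and its translates have uniform phase. After the shock, firms that overshoot the band by $o\in(0,a)$ have density $a-o$, and they are moved to phase zero. Hence
$$\xi(t,y)=y+\sum_{i\ge1}\frac{\gamma_i}{\pi i}e^{-2\pi^2i^2t}\sin(2\pi iy),\qquad\gamma_i=\int_0^a(a-o)\big(1-\cos(2\pi io)\big)\,do,$$
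where $i$ ranges over the positive integers. Without the shock, $\xi(t,y)=y$. We have $\gamma_1\ge ca^4$ and $0\le\gamma_i\le i^2\gamma_1$.

Let $m$ rise linearly from $0$ to $\frac54$ on $[T,T+k]$. As $k\downarrow0$, a backward path started in $(\frac14,\frac54)$ belongs to $U$ with probability tending to one. By (A.2) and (A.3), $P_{T+k}\to\xi(T,\frac54)-\frac12$. For $T\ge1$, the two limits differ by at least $\gamma_1e^{-2\pi^2T}/(2\pi)$. A small $k$ gives the claim. ∎

**Proof of Proposition 2.** Let $n_t$ be the fraction of firms that adjust. Let $M_t$ be the mean excess of targets over prices after adjustment. For $|u_t|<\frac16$, a price survives one period with probability $1-\rho/2-\rho u_t$. It survives two periods with probability $(1-\rho)^2$, and never survives three. Thus
$$1=n_t+(1-\rho/2-\rho u_t)\,n_{t-1}+(1-\rho)^2n_{t-2},$$
$$M_t=n_{t-1}\Big[(1-\rho)(1+u_t)+\tfrac\rho2\big(\tfrac{25}4-(2+u_t)^2\big)\Big]+n_{t-2}(1-\rho)^2(2+u_t+u_{t-1}).$$
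Inflation is a constant plus $u_t-(M_t-M_{t-1})$. Write $z$ for the lag operator and define
$$A(z)=1+(1-\rho/2)z+(1-\rho)^2z^2,\qquad E(z)=(1+\rho/8)z+2(1-\rho)^2z^2 .$$
The steady-state frequency is $\bar n=1/A(1)$. With hats for deviations, linearization gives
$$A\hat n=\bar n\rho u,\qquad\hat M=E\hat n+\bar n\big[1-3\rho+(1-\rho)^2(1+z)\big]u .$$
The first equation shows that the history of $n$ reveals $u_t$. The deviation of inflation is $\Psi(z)u$, where
$$\Psi(z)=\bar n\,\frac{A(z)^2+\rho(1-z)\big(\tfrac52A(z)-E(z)\big)}{A(z)} .$$
For small $\rho$, the zeros of $A$ are complex conjugates of modulus $1/(1-\rho)>1$.

Let $z_0$ be a root of $1+z+z^2$, so that $(1+2z_0)^2=-3$. At $\rho=0$,
$$(1-z_0)\big(\tfrac52A(z_0)-E(z_0)\big)=(1-z_0)(2+z_0)=3 .$$
Substitute $z=z_0+\sqrt\rho\,v$. As $\rho\downarrow0$, the numerator of the fraction, divided by $\rho$, converges locally uniformly to $3-3v^2$. By Hurwitz's theorem, $\Psi$ has a zero at $z_0+\sqrt\rho\,(1+o(1))$, and another at its conjugate. Both have squared modulus $1-\sqrt\rho+o(\sqrt\rho)$. By Fact 3, the ratio of mean squared errors is at least $1+2\sqrt\rho+o(\sqrt\rho)$. ∎

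### A.6 Miscellany

In Facts 1 and 2, $B$ is a standard Brownian motion on $[0,\tau]$. The first fact follows from the Cameron–Martin formula, with the Neyman–Pearson lemma for the first bound and Cauchy–Schwarz for the second.

**Fact 1.** *Let $\varphi$ be a measurable functional with values in $[0,1]$, and let $a\in\mathbb R$. Then*
$$\mathbb E\varphi\big((B_u+au)_u\big)\le\min\Big\{\Phi\big(\Phi^{-1}(\mathbb E\varphi(B))+|a|\sqrt\tau\big),\ \big(\mathbb E\varphi(B)\big)^{1/2}e^{a^2\tau/2}\Big\}.$$

The second is the Gaussian isoperimetric inequality of Borell (1975), found independently by Sudakov and Tsirelson. We use the fact that a path of Cameron–Martin norm $r$ has uniform norm at most $r\sqrt\tau$.

**Fact 2.** *Let $A$ and $A^+$ be Borel sets of paths. If $A^+$ contains every path within uniform distance $\eta$ of some path in $A$, then*
$$\mathbb P(B\in A^+)\ge\Phi\big(\Phi^{-1}(\mathbb P(B\in A))+\eta/\sqrt\tau\big).$$

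The third is Kolmogorov's prediction formula, combined with Jensen's formula.

**Fact 3.** *Let $u_t$ be i.i.d. centered Gaussian. Let $\Psi$ be a real rational function with $\Psi(0)\ne0$ and no poles in the closed unit disc. The one-step mean squared error of $\Psi(z)u$ given its own past equals the error given past $u$, multiplied by $\prod|z_i|^{-2}$. The product runs over the zeros of $\Psi$ in the open unit disc, with multiplicity.*
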